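# Subquadratic algorithms for the discrete lexicographic 1-center problem in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete lexicographic 1-center of $n$ points is the input point whose sorted vector of distances is lexicographically smallest. We study it in any fixed dimension $d$. For the rectilinear norm, and for every fixed polyhedral norm, we solve the weighted problem in $O(n\log n)$ time, which is optimal for algebraic computation trees. The previous bound was $O(n^2)$. For the Euclidean norm we give Monte Carlo algorithms that take $n^{2-2/(d+1)+\varepsilon}B^{O(1)}$ time for unweighted points with $B$-bit integer coordinates, and $O(n^{2-1/(4d)})$ time for weighted real points. Under the Orthogonal Vectors Hypothesis, no Euclidean exponent below 2 is valid for all $d$.

## 1 Introduction

In the *discrete weighted lexicographic 1-center problem* (the *discrete lex1-center problem*) the input is a list of $n$ *sites* $p_1,\dots,p_n\in\mathbb R^d$ with positive weights $\omega_1,\dots,\omega_n$, and a set $X$ of at most $n$ *candidates*. The *distance vector* $Q(x)$ of a candidate $x$ lists the numbers $\omega_i\|x-p_i\|$ from largest to smallest. The problem is

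$$\textit{lexicographically minimize}\quad Q(x)\qquad\textit{subject to}\quad x\in X. \tag{1}$$

We call $x$ *better* than $y$ if $Q(x)$ is lexicographically smaller than $Q(y)$. In the standard case $X$ is the set of sites, as when a facility must be built in one of the towns it serves. The first entry of $Q$ is the objective of the ordinary discrete 1-center problem. The later entries settle its ties in favor of the next worst served customers (see Ogryczak [O97]).

Halman [H03] solved the continuous version, $X=\mathbb R^2$, in linear time for the rectilinear norm. He also showed that writing down the optimal vector costs $\Omega(n\log n)$, so an optimum can be cheaper to locate than to evaluate. His paper closes with the discrete version. On the line he gives an $O(n\log n)$ algorithm, and a matching lower bound for listing all centers. For $d\ge2$ and the $l_\infty$ norm he reports an $O(n^2)$ algorithm of Tamir, which builds all $n$ distance vectors by the method of Lee and Ching [LC85]. To our knowledge no subquadratic bound has been published for $d\ge 2$, in the $l_1$, $l_2$ or $l_\infty$ norm.

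The ordinary discrete 1-center problem is better understood. In the Euclidean norm it takes $O(n\log n)$ expected time for $d\le3$, and range searching gives about $n^{2-2/(\lceil d/2\rceil+1)}$ for larger $d$ (see [CHY23]). These methods compute one entry of each vector, whereas many candidates may agree in many entries.

**Example 1** *For the unweighted sites $-4,-3,-1,1,2,4$ on the line, both $-1$ and $1$ are ordinary centers. Since $Q(-1)=(5,3,3,2,2,0)$ and $Q(1)=(5,4,3,2,1,0)$, only $-1$ solves (1). For the vertices of a regular $n$-gon in the Euclidean plane all $n$ vectors are equal, so eliminating candidates entry by entry inspects all $n^2$ distances.*

We prove the following for every fixed $d$ and $\varepsilon>0$.

- For a fixed polyhedral norm, such as $l_1$ or $l_\infty$, the weighted problem is solvable deterministically in $O(n\log n)$ time (Theorem 1). This is optimal (Observation 2).
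- For the Euclidean norm and $B$-bit integer input, it is solvable in time $n^{2-2/(d+1)+\varepsilon}B^{O(1)}$ with unit weights, and $n^{2-2/(d+2)+\varepsilon}B^{O(1)}$ with integer weights. The second bound suffices even to sort all the candidates by their vectors. For real coordinates and weights the center can be found in $O(n^{2-1/(4d)})$ time. These algorithms are Monte Carlo (Theorem 4).
- Under the Orthogonal Vectors Hypothesis, the Euclidean exponent must tend to 2 as $d$ grows (Theorem 5).

The polyhedral algorithm adapts the rays of [H03] to a finite candidate set. The Euclidean algorithms instead find the first disagreement between two vectors by binary search, comparing random fingerprints of their prefixes. The main new ingredient is a fingerprint that can be computed for all candidates at once, by a recursion modulo small primes that parallels the geometric recursion of range searching. The resulting exponent $2-2/(d+1)$ is the classical one for detecting a single point-hyperplane incidence in $\mathbb R^d$ [C93].

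The closest earlier lower bounds are those of Abboud et al. [ABCKS23] for the ordinary problem. They assume the stronger Hitting Set Conjecture, and in low dimension they apply to algorithms that list all centers.

Let $N_x(t)$ be the number of entries of $Q(x)$ that are at least $t$, and let $N_x^+(t)$ be the number that exceed $t$. Considering the largest value whose multiplicities in two vectors differ gives

**Observation 1** *$x$ is better than $y$ if and only if there is a $t$ such that $N_x(t)<N_y(t)$ and $N_x(s)=N_y(s)$ for all $s>t$.*

The lower bound of [H03] for listing all centers extends to finding one.

**Observation 2** *In the algebraic computation tree model, finding one solution of (1) takes $\Omega(n\log n)$ time, even on the line, with unit weights, and with $X$ equal to the set of sites.*

**Proof:** Let $A$ and $C$ be multisets of $k$ numbers each from the interval $(3,4)$. Deciding whether $A=C$ takes $\Omega(k\log k)$ time by Ben-Or's theorem [B83], since for a fixed $A$ with distinct elements the yes-instances are $k!$ isolated points.

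Add 2 to one multiset and 3 to the other, obtaining $A'$ and $C'$. Take the sites $-1$, $1$, $-a$ for $a\in A'$, and $c$ for $c\in C'$. The largest distance is below 5 from $\pm1$ and above 5 from every other site, so the center is $1$ or $-1$. Let $\Delta(t)$ be the number of elements of $A'$ that are at least $t$, minus the same number for $C'$. Then

$$N_1(t)-N_{-1}(t)=\Delta(t-1)-\Delta(t+1).$$

Let $s$ be the largest number with different multiplicities in $A'$ and $C'$. The difference above vanishes for $t>s+1$ and equals $\Delta(s)\ne0$ at $t=s+1$. So the center is unique, and the sign of $\Delta(s)$ determines it.

Solve the problem a second time with the roles of 2 and 3 exchanged. If $A\ne C$ then $s>3$ and the two centers agree. If $A=C$ then $s=3$ and they differ. ∎

Real input is processed on a real RAM. Constants, including the exponent of $B$, may depend on $d$, $\varepsilon$ and the norm. We assume throughout that $n$ exceeds a suitable constant.

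**Organization of the paper:** Section 2 treats polyhedral norms. Section 3 reduces the Euclidean problem to a batch of equality tests, which we call the *tails problem*. Section 4 solves the tails problem, and Section 5 derives the Euclidean algorithms. Section 6 proves the conditional lower bound. Section 7 gives two extensions and lists what remains open.

## 2 An optimal algorithm for polyhedral norms

Let $\|v\|=\max_{u\in U}u\cdot v$, where $U$ is a fixed finite set that spans $\mathbb R^d$. Put $g_{iu}(s)=\omega_i(s-u\cdot p_i)$. The weighted distance from $x$ to $p_i$ is

$$f_i(x)=\max_{u\in U}g_{iu}(u\cdot x).$$

Consider a set $Y\subseteq X$ of at least two candidates. Call $u$ *fixed* if $u\cdot x$ is constant on $Y$, and *free* otherwise. Some $u$ is free, because $U$ spans. Let $a_i$ be the maximum of $g_{iu}(u\cdot x)$ over the fixed $u$, which is the same for all $x\in Y$. An empty maximum is $-\infty$. For each free $u$ define

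$$G_u(s)=\max\{g_{iu}(s): 1\le i\le n,\ g_{iu}(s)>a_i\}.$$

This is an upper envelope of rays in the sense of [H03]. It is non-decreasing, and strictly increasing where it is finite. For $x\in Y$ let

$$h(x)=\max_{u\text{ free}}G_u(u\cdot x)=\max\{f_i(x):f_i(x)>a_i\}. \tag{2}$$

**Lemma 1** *If $x,y\in Y$ and $h(x)<h(y)$, then $x$ is better than $y$. The minimizers of $h$ on $Y$ can be found in $O(n\log n)$ time.*

**Proof:** For $z\in Y$ we have $f_i(z)\ge a_i$. By (2), therefore, $N_z(s)=|\{i:a_i\ge s\}|$ whenever $s>h(z)$. Take $t=h(y)$. Then $N_x(s)=N_y(s)$ for $s>t$, and $N_x(t)=|\{i:a_i\ge t\}|$. The count $N_y(t)$ includes these indices, and also an index with $f_i(y)=t>a_i$. Observation 1 gives the first claim.

For $c\in\mathbb R\cup\{-\infty\}$, we have $h(x)\le c$ exactly when

$$u\cdot x\le\min_i\left(u\cdot p_i+\frac{\max\{c,a_i\}}{\omega_i}\right)\qquad\text{for every free }u.$$

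Thus $Y(c)=\{x\in Y:h(x)\le c\}$ can be listed in $O(n)$ time. The minimum of $h$ is the least number $c$ of the form $G_u(u\cdot x)$, with $u$ free and $x\in Y$, for which $Y(c)\neq\emptyset$. For each free $u$, sort $Y$ by $u\cdot x$ and find the least such number by binary search. A step evaluates $G_u$ once and lists one set $Y(c)$, in $O(n)$ time. ∎

**Theorem 1** *For a fixed polyhedral norm on $\mathbb R^d$, all solutions of the weighted problem (1) can be found deterministically in $O(n\log n)$ time.*

**Proof:** We run the following procedure, starting with $Y=X$. If $|Y|=1$, declare $Y$ a *final group*. Otherwise compute $c^*=\min_Yh$ and keep only $Y(c^*)$. By Lemma 1 no optimal candidate is lost.

If $c^*=-\infty$, then $f_i(x)=a_i$ for all $i$ and all $x\in Y(c^*)$. These candidates have the same vector, and we declare them a final group.

If $c^*$ is finite, assign each $x\in Y(c^*)$ to one free $u$ with $G_u(u\cdot x)=c^*$, and recurse on each of the at most $|U|$ nonempty groups. The function $G_u$ takes the value $c^*$ only once. Hence $u\cdot x$ is constant on the group of $u$, although it is not constant on $Y$, and the affine hull of the group has smaller dimension than that of $Y$.

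The recursion therefore has depth at most $d$. It makes $O(1)$ calls to Lemma 1 and produces at most $|U|^d$ final groups. Compute and sort the distances of one member of each final group, and return the groups with the smallest vector. ∎

## 3 The Euclidean problem vs. the tails problem

The preceding proof depends on the unit ball having finitely many facets. From now on the norm is Euclidean and $d\ge2$. We square all entries of the distance vectors, which does not affect the order of the candidates. A site $p$ of weight $\omega$ then contributes the entry

$$f(x,p)=\omega^2|x-p|^2.$$

The *tail* $T(x,t)$ is the multiset of entries of $Q(x)$ that are at least $t$.

In the *tails problem* we are given the sites and at most $n$ triples $(x,y,t)$, where $x,y\in X$ and $t$ is a threshold. For each triple we must decide whether $T(x,t)=T(y,t)$, and report $N_x(t)$, $N_y(t)$, $N_x^+(t)$ and $N_y^+(t)$. An instance is *convex* if all its thresholds are equal, or if all its candidates lie on the boundary of one convex set.

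**Theorem 2** *All solutions of (1) can be found by solving an expected number of $O(\log^2n)$ instances of the tails problem, with $O(n\log^2n)$ expected additional operations. For unit weights all these instances are convex.*

**Proof:** We maintain a set $Y$ that contains all optimal candidates, initially $X$. In each round we pick $y\in Y$ uniformly at random and compute $Q(y)$. Let $t_1>\dots>t_k$ be its distinct entries, and put $t_0=\infty$. We compare every $x\in Y$ with $y$ as follows.

First solve the instance with the triples $(x,y,t_1)$, which is convex. If $N_x^+(t_1)>0$ then $x$ is worse than $y$, and if $N_x(t_1)=0$ it is better. Each remaining candidate, including $y$, has largest entry exactly $t_1$. For unit weights it therefore lies on the boundary of the convex set

$$K=\bigcap_i\{z:|z-p_i|^2\le t_1\}.$$

The rest of the round uses only these candidates.

Let $j(x)$ be the largest $j\in\{0,\dots,k\}$ with $T(x,t_j)=T(y,t_j)$. Equality for $j$ implies equality for all smaller indices. So $O(\log n)$ instances find all the numbers $j(x)$ by simultaneous binary searches. If $j(x)=k$ then $Q(x)=Q(y)$.

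Otherwise put $t=t_{j(x)+1}$ and obtain the counts at $t$, using one more instance for all such $x$. The two vectors agree in their entries that are at least $t_{j(x)}$, and $Q(y)$ has no entry strictly between $t$ and $t_{j(x)}$. If $N_x^+(t)>N_y^+(t)$, then $Q(x)$ has such an entry and $x$ is worse. If not, the vectors agree above $t$. Their tails at $t$ differ, so $N_x(t)\ne N_y(t)$, and the smaller count identifies the better candidate.

If no candidate is better than $y$, return those tied with $y$. Otherwise replace $Y$ by the set of better candidates. Its expected size is at most $|Y|/2$, so the expected number of rounds is $O(\log n)$. ∎

## 4 A subquadratic algorithm for the tails problem

Each triple gives two *queries*, $(x,t)$ and $(y,t)$. A pair consisting of a query $(x,t)$ and a site $p$ is *active* if $f(x,p)\ge t$. A *block* is the product of a set of queries and a set of sites, and its *size* is the sum of their cardinalities. We first partition the active pairs into blocks, and then compute fingerprints block by block.

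Put $D=d$ for a convex instance with unit weights, and $D=d+1$ otherwise. Let

$$\gamma=\frac{2D}{D+1}.$$

### 4.1 Partitioning into blocks

We map queries and sites to points $\xi$ and $\pi$ of $\mathbb R^{D+1}$. When $D=d$, take

$$\xi=(x,\ |x|^2-t),\qquad \pi=(p,\ |p|^2),\qquad F(\xi,\pi)=\xi_{d+1}+\pi_{d+1}-2\sum_{k\le d}\xi_k\pi_k.$$

When $D=d+1$, take

$$\xi=(x,\ |x|^2,\ t),\qquad\pi=(p,\ |p|^2,\ \omega^{-2}),\qquad F(\xi,\pi)=\xi_{d+1}+\pi_{d+1}-2\sum_{k\le d}\xi_k\pi_k-\xi_{d+2}\pi_{d+2}.$$

In both cases $F$ has the sign of $f(x,p)-t$, and it is affine and non-constant in each argument. So every site defines a hyperplane in the space of the points $\xi$, and every query defines one in the space of the points $\pi$.

The points $\xi$ lie on the boundary of a convex set, and so do the points $\pi$. These boundaries are paraboloids or cylinders over paraboloids, except when $D=d$ and the thresholds vary. In that case the candidates lie on the boundary of a convex set $K$, and the points $\xi$ lie on the boundary of $K\times\mathbb R$. This is where convexity saves a dimension.

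The next two lemmas use standard range searching arguments (compare [C93], [KS97]). We give the proofs because we need to bound the $\gamma$-th powers of the block sizes.

**Lemma 2** *Let $Y$ be a finite list of points on the boundary of a convex set in $\mathbb R^{D+1}$, let $H$ be a finite list of hyperplanes that avoid $Y$, and let $r\ge2$ be a constant. In expected time $O(|Y|+|H|)$ we can divide $Y$ into $O(r^D\log^{D+1}r)$ classes and attach at most $|H|/r$ hyperplanes to each class, so that every other hyperplane has the whole class on one side. The constant in the number of classes depends only on $D$.*

**Proof:** We use two known facts.

1. With probability at least $1/2$, a random sample of $s=O(r\log r)$ hyperplanes of $H$ has the property that every open simplex missed by the sample is met by at most $|H|/r$ hyperplanes of $H$ [HW87].
2. In an arrangement of $s$ hyperplanes in $\mathbb R^{D+1}$, the cells that meet the boundary of a convex set have $O(s^D\log s)$ faces in total [APS93].

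Enclose $Y$ in a large simplex. Perturb its facets and the hyperplanes of $H$ symbolically into general position [EM90]. No point of $Y$ changes sides. Form the arrangement of the sample and the facets, and triangulate each cell that contains a point of $Y$ by the bottom-vertex rule. These cells are simple polytopes, so the number of simplices is proportional to their number of vertices. By the second fact it is $O(r^D\log^{D+1}r)$.

Assign each point to one closed simplex containing it, and attach to each simplex the hyperplanes that meet its interior. Repeat with a new sample if some list is too long. Since $r$ is constant, an attempt takes linear time. ∎

**Lemma 3** *In expected time $O(n^{\gamma+\varepsilon})$ the active pairs can be partitioned into blocks whose sizes $m_k$ satisfy $\sum_km_k^\gamma=O(n^{\gamma+\varepsilon})$. The same holds for the pairs with $f(x,p)>t$.*

**Proof:** Add a positive infinitesimal to $F$ in the first case and a negative one in the second. Then $F$ vanishes on no pair, and we want the pairs with $F>0$.

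Consider a subproblem with at most $m$ queries and at most $m$ sites. If $m<r^{D+1}$, output the wanted pairs one by one. Otherwise apply Lemma 2 with the queries as points. Cut the classes into parts of at most $m/r^D$ queries, which adds at most $2r^D$ parts. For each part, output the block that it forms with the unattached sites for which $F>0$ on the part. At most $m/r$ attached sites remain.

For each part apply Lemma 2 again, now with its attached sites as points and its queries as hyperplanes. Cut these classes into parts of at most $m/r^{D+1}$ sites, and output blocks in the same way. The undecided pairs form $O(r^{2D}\log^{2D+2}r)$ disjoint subproblems, each with at most $m/r^{D+1}$ queries and sites. Solve them recursively.

The expected time and the sum of the $\gamma$-th powers both satisfy

$$S(m)\le C\,r^{2D}\log^{2D+2}r\cdot S(m/r^{D+1})+O(m^\gamma),$$

with $C$ independent of $r$. Since $r^{(D+1)\gamma}=r^{2D}$, a sufficiently large constant $r$ gives $S(m)=O(m^{\gamma+\varepsilon})$. ∎

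### 4.2 Fingerprints for integer input

Suppose that all coordinates and weights are $B$-bit integers, so that the entries have $O(B)$ bits. Fix a small constant $\eta\le1/4$. We may assume $B\le n^{\eta^2}$, since otherwise computing all the vectors takes $B^{O(1)}$ time. Put $R=n^\eta$ and $J=\lceil3/\eta\rceil$.

A *filter* consists of a uniformly random prime $q\in(R,2R]$ and a uniformly random residue $a$ modulo $q$. An integer *passes* the filter if it is congruent to $a$ modulo $q$. A *trial* consists of $J$ independent filters $(q_j,a_j)$. For a multiset $M$, let $c_j(M)$ be the number of its elements, with multiplicity, that pass the first $j$ filters. These counts add up over unions of multisets.

The first lemma follows the isolation argument of Valiant and Vazirani [VV86].

**Lemma 4** *Let $M\ne M'$ be multisets of at most $n$ integers of $O(B)$ bits. With probability $\Omega(n^{-9\eta})$ a trial has $c_j(M)\ne c_j(M')$ for some $j$.*

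**Proof:** Let $S$ be the set of values whose multiplicities differ, so $1\le|S|\le2n$. The difference of two distinct elements of $S$ has $O(B)$ prime factors, and $(R,2R]$ contains $\Omega(R/\log R)$ primes. A random one divides the difference with probability at most

$$\kappa=n^{2\eta^2}/R\le n^{-\eta/2}.$$

Let $j\ge 0$ be the least integer with $|S|\kappa^j\le1/2$. Then $1\le j\le J$ and $|S|>\kappa^{1-j}/2$.

Fix $v\in S$. With probability at least $1/2$ over the primes, no other element of $S$ is congruent to $v$ modulo all of $q_1,\dots,q_j$. Given such primes, $v$ passes the first $j$ filters with probability at least $(2R)^{-j}$. It is then the only element of $S$ that does, so $c_j(M)\ne c_j(M')$. These events are disjoint for different $v$. Using $J\le4/\eta$, their total probability is at least

$$\frac{|S|}{2}(2R)^{-j}\ \ge\ \frac\kappa4(2R\kappa)^{-j}\ \ge\ \frac\kappa4\left(2n^{2\eta^2}\right)^{-J}=\Omega(n^{-9\eta}).\qquad∎$$

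Equal entries of two tails may come from blocks of very different sizes, so all blocks must use the same filters. The next lemma shows that the cost of a trial nevertheless adapts to the size of each block.

**Lemma 5** *Let $Z\times P$ be a block of size $m$. For a random trial, the counts $c_j(\{f(x,p):p\in P\})$, for all $j\le J$ and all queries $(x,t)\in Z$, can be computed with $O(R^{2D}m^\gamma)$ expected operations.*

**Proof:** We build families $\mathcal B_0,\dots,\mathcal B_J$ of nonempty blocks, where $\mathcal B_j$ partitions the pairs of $Z\times P$ whose value passes the first $j$ filters. Start with $\mathcal B_0=\{Z\times P\}$.

Let $j$ be odd, and let $Z'\times P'\in\mathcal B_{j-1}$. Group the queries of $Z'$ by the residue of $x$ modulo $q_j$. There are at most $q_j^D$ groups. Since $f$ is an integer polynomial, $f(x,p)\bmod q_j$ is the same for all queries in a group. Using one representative, select the sites of $P'$ that pass the $j$-th filter with this group. If there are any, they form a block of $\mathcal B_j$ with the group.

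For even $j$ exchange the roles of queries and sites. A site, including its weight in the weighted case, is also described by at most $D$ integers.

Let $s_j$ and $s'_j$ be the total numbers of occurrences of queries and of sites in $\mathcal B_j$. We bound them in two ways. In an odd step $s_j\le s_{j-1}$. Given $q_j$ and the earlier filters, each occurrence of a site is offered to at most $q_j^D$ groups, and each group keeps it with probability exactly $1/q_j$. Hence $\mathbb E s'_j\le(2R)^{D-1}\mathbb E s'_{j-1}$. Even steps are symmetric. With $y=R^{j/2}$, and since $J$ is constant,

$$\mathbb E(s_j+s'_j)\le m(2R)^{(D-1)\lceil j/2\rceil}=O(R^D\,m\,y^{D-1}). \tag{3}$$

On the other hand, the size of a nonempty block is at most twice its number of pairs, and each pair passes $j$ filters with probability at most $R^{-j}$. Hence

$$\mathbb E(s_j+s'_j)\le2m^2/y^2. \tag{4}$$

Use (3) if $y\le m^{1/(D+1)}$, and (4) otherwise. In both cases $\mathbb E(s_j+s'_j)=O(R^Dm^\gamma)$.

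Building $\mathcal B_j$ takes $O(R^D(s_{j-1}+s'_{j-1}))$ operations. The count $c_j$ of a query is the total number of sites in the blocks of $\mathcal B_j$ that contain it, so one pass over $\mathcal B_j$ gives all these counts. ∎

### 4.3 Fingerprints for real input

Real numbers cannot be reduced modulo a prime. We use instead Lipton's fingerprint [L89],

$$\varphi(M)=\prod_{v\in M}(z-v),$$

with $z$ uniformly random in $\{1,\dots,n^5\}$. Distinct multisets of at most $n$ numbers give distinct polynomials in $z$ of degree at most $n$. Their fingerprints therefore agree with probability at most $n^{-4}$. We evaluate $\varphi$ by grouping and rectangular matrix multiplication, as in [AWY15].

**Lemma 6** *For a block $Z\times P$ of size $m$, the numbers $\varphi(\{f(x,p):p\in P\})$, for all $(x,t)\in Z$, can be computed in $O(m^{2-0.26/d+\varepsilon})$ time.*

**Proof:** Let $k=\lceil m^{0.26/d}\rceil$, and divide $P$ into at most $g=\lceil m/k\rceil$ groups of at most $k$ sites. The product of $z-f(x,p)$ over a group is a polynomial in $x$ of degree at most $2k$. It has $O(k^d)=O(m^{0.26})$ coefficients. Expanding all these polynomials, and evaluating all the monomials at all the queries, takes $O(m^{1.26})$ time.

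Evaluating every polynomial at every query is now the product of an $m\times O(m^{0.26})$ matrix and an $O(m^{0.26})\times g$ matrix. Since $d\ge2$, we have $g^{0.3}=\Omega(m^{0.261})$. Le Gall [LG12] showed that a $g\times g^{0.3}$ matrix and a $g^{0.3}\times g$ matrix can be multiplied with $O(g^{2+\varepsilon})$ operations. We need $k$ such products, for a total of $O(m^{2+\varepsilon}/k)$. Finally, multiply the at most $g$ values of each query. ∎

**Theorem 3** *The tails problem can be solved with error probability at most $n^{-2}$. The expected time is $n^{\gamma+\varepsilon}B^{O(1)}$ if all input numbers are integers of $O(B)$ bits, and $O(n^{2-0.26/d+\varepsilon})$ for real input.*

**Proof:** Apply both versions of Lemma 3. Summing, for each query, the numbers of sites in its blocks gives $N_x(t)$ and $N_x^+(t)$.

For integer input run $\lceil n^{10\eta}\rceil$ independent trials. Apply Lemma 5 to every block of active pairs, and add the results to obtain the counts $c_j(T(x,t))$. Declare two tails equal if all their counts agree. By Lemma 4, unequal tails are declared equal with probability $\exp(-\Omega(n^\eta))$. The expected number of operations is

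$$O\Big(n^{10\eta}R^{2D}\sum_km_k^\gamma\Big)=O\big(n^{\gamma+\varepsilon+(2D+10)\eta}\big),$$

and all numbers have $O(B+\log n)$ bits.

For real input apply Lemma 6 to every block with the same $z$, and multiply the results to obtain $\varphi(T(x,t))$. Put $\gamma'=2-0.26/d+\varepsilon\ge\gamma$. Every block has size at most $3n$, so

$$\sum_km_k^{\gamma'}\le(3n)^{\gamma'-\gamma}\sum_km_k^\gamma=O(n^{\gamma'+\varepsilon}).$$

In both cases a union bound over the triples gives the error probability. Choosing $\eta$ small and rescaling $\varepsilon$ gives the stated times. ∎

## 5 Subquadratic algorithms for the Euclidean problem

By Theorem 2, the unweighted problem needs only convex instances, for which $\gamma=2-2/(d+1)$. General instances have $\gamma=2-2/(d+2)$. The factor $O(\log^2n)$ is absorbed by $n^\varepsilon$. For real input we choose $\varepsilon$ so that $0.26/d-\varepsilon>1/(4d)$.

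For integer input, general instances also let us compare $n$ arbitrary pairs $(x,y)$ at once. If $T(x,0)=T(y,0)$, the pair is tied. Otherwise a binary search over the integers up to $2^{O(B)}$ finds the largest $t$ with $T(x,t)\ne T(y,t)$, and the counts at $t$ decide the comparison by Observation 1. Batcher's sorting network [B68] has $O(\log^2n)$ rounds of disjoint comparisons. Thus $O(B\log^2n)$ instances sort $X$, and comparing neighbors in the sorted order identifies the ties.

In each of these algorithms, the probability that any instance is answered wrongly is $o(1)$. (Recall that we may assume $B\le n^{\eta^2}$.) Stop a run when it exceeds ten times the bound on its expected time with correct answers. It then succeeds with probability at least $4/5$. The correct output, whether the set of all solutions or the ordered partition of $X$ into ties, is unique. So we may take the majority of $O(\log n)$ runs. This establishes

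**Theorem 4** *Fix $d\ge2$ and $\varepsilon>0$. For the Euclidean norm, all solutions of (1) can be found, with probability at least $1-1/n$, in time*

- *(a) $n^{2-2/(d+1)+\varepsilon}B^{O(1)}$, for unit weights and $B$-bit integer coordinates;*
- *(b) $n^{2-2/(d+2)+\varepsilon}B^{O(1)}$, for $B$-bit integer coordinates and weights;*
- *(c) $O(n^{2-1/(4d)})$, for real coordinates and weights.*

*In case (b) the same time suffices to sort all the candidates by their distance vectors.*

## 6 A conditional lower bound for the Euclidean problem

The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\delta>0$ there is a $c\ge1$ such that no randomized $O(n^{2-\delta})$ time algorithm decides, for two sets $\mathcal A,\mathcal C$ of $n$ vectors in $\{0,1\}^{c\log n}$, whether some $a\in\mathcal A$ and $b\in\mathcal C$ are orthogonal. Logarithms here are to base 2.

An $(\ell,\Lambda)$-*code* of dimension $w$ consists of maps $\alpha,\beta:\{0,1\}^\ell\to\{0,\dots,\Lambda\}^w$ and a set $V\subseteq\{0,\dots,\Lambda\}$ such that, for all $a$ and $b$,

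$$\alpha(a)\cdot\beta(b)\le\Lambda,\qquad\text{and}\qquad a\cdot b=0\iff\alpha(a)\cdot\beta(b)\in V.$$

Saha, Xu and Ye [SXY26, Lemma 3.1] proved that there are constants $K_0,L_0,w_0$ such that, for all integers $k\ge1$ and $L\ge L_0$, a $(kL,\lceil L^{K_0k\sqrt L}\rceil)$-code of dimension $w_0L$ exists. Hence for every $\rho>0$ there are $L$ and $w$ such that an $(\ell,\lfloor2^{\rho\ell}\rfloor)$-code of dimension $w$ exists for every large multiple $\ell$ of $L$. To construct such codes quickly we use the Chinese remainder step of Chen [C20].

**Lemma 7** *For all $c\ge1$ and $\eta>0$ there is a constant $w$ such that, in $n^{o(1)}$ time, one can construct an $(\ell,\Lambda)$-code of dimension $w$ with $\ell\ge c\log n$ and $\Lambda\le n^\eta$. Its maps, and membership in its set $V$, can be computed in $n^{o(1)}$ time.*

**Proof:** Suppose we have an $(\ell,\Lambda)$-code with $\Lambda$ large, and let $k\le\Lambda$. Choose distinct primes $q_1,\dots,q_k$ in $(\Lambda,\Lambda^2]$. For $a=(a_1,\dots,a_k)\in\{0,1\}^{k\ell}$, let $\alpha'(a)$ be the vector with entries in $[0,\prod q_i)$ that is congruent to $\alpha(a_i)$ modulo $q_i$ for every $i$. Define $\beta'$ likewise. Then $\alpha'(a)\cdot\beta'(b)\le w\Lambda^{4k}\le\Lambda^{5k}$, and its remainder modulo $q_i$ is $\alpha(a_i)\cdot\beta(b_i)$. Let $V'$ consist of the integers in $[0,\Lambda^{5k}]$ all of whose remainders lie in $V$. We obtain a $(k\ell,\Lambda^{5k})$-code of the same dimension.

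Now take $\rho=\eta/(26c)$ and $\ell_0=L\lceil\sqrt{\log\log n}\rceil$. Since $2^{\ell_0}=(\log n)^{o(1)}$, exhaustive search finds an $(\ell_0,\lfloor2^{\rho\ell_0}\rfloor)$-code in $n^{o(1)}$ time. Apply the step above with $k_1=\lceil\log\log n\rceil$, which is allowed for large $n$. The new value of $\Lambda$ lies between $\log^5n$ and $n^{o(1)}$. So we may apply the step again, with $k_2=\lceil c\log n/(k_1\ell_0)\rceil$. The result has $c\log n\le\ell\le(c+o(1))\log n$ and $\Lambda\le2^{25\rho\ell}\le n^\eta$. ∎

The geometric embedding below follows [W18] and [ABCKS23]. The new point is to encode the *complement* of $V$, so that the multiplicity of one entry in a distance vector counts non-orthogonal pairs.

**Theorem 5** *Assume OVH. For every $\delta>0$ there is a $d$ such that no randomized $O(n^{2-\delta})$ time algorithm finds one solution of the Euclidean problem (1) in $\mathbb R^d$. This holds even for unit weights, $O(\log n)$-bit integer coordinates, and $X$ equal to the set of sites.*

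**Proof:** Suppose that for some $\delta\le1$ such an algorithm exists in every fixed dimension. Given $c$ and an instance $\mathcal A,\mathcal C$, take the code of Lemma 7 with $\eta=\delta/8$, and pad the vectors with zeros to length $\ell$. For $a\in\mathcal A$, $b\in\mathcal C$ and $v\in\{0,\dots,\Lambda\}\setminus V$ put

$$u_a=(\alpha(a),1)\otimes(\alpha(a),1),\qquad u_{b,v}=(\beta(b),-v)\otimes(\beta(b),-v).$$

Then $u_a\cdot u_{b,v}=(\alpha(a)\cdot\beta(b)-v)^2$. Let $S_1=\max|u_a|^2$ and $S_2=4S_1+\max|u_{b,v}|^2$. The sites, in dimension $(w+1)^2+9$, are

$$x_a=(u_a,\ s_a,\ 0,\ 0),\qquad y_{b,v}=(u_{b,v},\ 0,\ s_{b,v},\ 0),\qquad z^\pm=(0,\ 0,\ 0,\ \pm S_2).$$

Here $s_a,s_{b,v}\in\mathbb Z^4$ are chosen, by Lagrange's four-square theorem, so that $|x_a|^2=S_1$ and $|y_{b,v}|^2=S_2$. Since $S_2=O(\Lambda^4)$, a table of such representations is built by enumeration in $O(\Lambda^8)=O(n)$ steps.

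The squared distances from $x_a$ are

$$|x_a-z^\pm|^2=S_2^2+S_1,\qquad |x_a-x_{a'}|^2\le4S_1<S_1+S_2,$$

$$|x_a-y_{b,v}|^2=S_1+S_2-2(\alpha(a)\cdot\beta(b)-v)^2.$$

So $Q(x_a)$ begins with two entries $S_2^2+S_1$. Next comes one entry $S_1+S_2$ for each $b\in\mathcal C$ that is not orthogonal to $a$, and all later entries are smaller. Each $y_{b,v}$ has an entry $S_2^2+S_2$, and $z^\pm$ have an entry $4S_2^2$, so these sites are worse than every $x_a$.

A solution of (1) is therefore a point $x_a$ for which $a$ has the largest number of orthogonal partners in $\mathcal C$. Testing this one vector against $\mathcal C$ decides the instance. There are $O(n^{1+\eta})$ sites, and $(1+\eta)(2-\delta)\le 2-3\delta/4$. The total time is $O(n^{2-\delta/2})$ for every $c$, contradicting OVH. ∎

## 7 Concluding remarks

The integer algorithm extends in two directions.

- *Other cost functions.* Let $f(x,p)$ be any fixed polynomial with integer coefficients. For a large enough constant $D$, both $x$ and $p$ have at most $D$ coordinates and $f(x,p)-t=\sum_{k\le D}\xi_k(x,t)\pi_k(p)$. Append a zero coordinate to $\xi$ and $\pi$, and add $\xi_{D+1}+\pi_{D+1}$ to this sum to obtain $F$. Both point sets then lie on the boundary of a halfspace, and our proofs give the time $n^{2-2/(D+1)+\varepsilon}B^{O(1)}$. This covers the weighted $l_\tau$ norms for even $\tau$. It also covers choosing the leximin-best of $n$ alternatives for $n$ agents with linear utilities in fixed dimension.

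- *Rational points in the plane.* For $d=2$, Theorem 4(a) also holds for coordinates with $B$-bit numerators and denominators. Use only primes $q\equiv3\pmod4$, and let a value fail a filter when $q$ divides its denominator. In Lemma 4 this happens to the chosen $v$ with probability at most $J\kappa$, so the constant $1/2$ becomes $1/3$. For these primes, $|x-p|^2$ has denominator prime to $q$ only if both coordinates of $x-p$ do. The latter condition is an equivalence relation on points. Before each step of Lemma 5, split every block into its classes by sorting on the $q$-adic fractional parts of the coordinates. This does not increase $s_j$ or $s'_j$. Within a class, subtract one representative from all points before taking residues.

The second extension matters because the unweighted planar problem is easy for short *integers*. Two distinct ordinary centers $x,x'$ cannot have the same vector $v$ to a farthest site, since $|v+(x-x')|^2+|v-(x-x')|^2>2|v|^2$. So there are no more centers than lattice points on a circle, which is $n^{o(1)}$ when $B=O(\log n)$. This bound is not available for rational or much longer coordinates, with weights, or in higher dimension.

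We have not determined the Euclidean exponent for any particular $d\ge2$. In particular, we do not know whether real points in the plane admit a near-linear algorithm, as they do for the ordinary discrete center. We also do not know a deterministic subquadratic algorithm for the general Euclidean problem.
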